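# Safe Offline Improvement over Any Reference Policy: A Minimax Theorem and a Handover Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much one can safely improve on a reference policy from offline data when neither the reference nor any competitor is assumed to be covered. The answer is a minimax theorem for constrained Markov decision processes. If the reference can be improved by a given margin in every environment that agrees with the true one on the support of the data, then a single policy achieves that margin in all of them. This policy solves a linear program and has one bit of memory, which records whether it has handed control to the reference. Without that bit the theorem is false.

We then propose HAC (Handover Actor-Critic), a model-free algorithm for general function approximation, and prove the following. (i) Under realizability alone, HAC is with high probability no worse than an **arbitrary** reference, in reward and in every cost. (ii) Under Bellman completeness, or realizability of two importance weights, HAC obtains every improvement that survives an adversarial rewriting of a small fraction $p$ of the data distribution. No algorithm can certify more from $o(1/p)$ samples. (iii) With a model class $\mathcal M$ and $N$ samples, the optimal error against this benchmark is of order $\sqrt{\log|\mathcal M|/((1-\gamma)pN)}$.

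## 1 Introduction

Safe reinforcement learning (RL) is usually applied to systems that already have a controller, such as a hand-built driving stack or a clinical protocol. A learned policy can replace this *reference policy* only if it is at least as rewarding and at least as safe. When experiments are dangerous, the evidence must come from logged data.

Wei et al. (2024) call this requirement safe robust policy improvement (SRPI). It extends the robust policy improvement of Cheng et al. (2022) to constrained problems. Their algorithm WSAC aims at SRPI over any reference, but its analysis needs the data to cover the reference. This often fails. Logs of daytime driving may reveal a better way to merge, while the deployed controller also drives at night. We would like to adopt the better merge without putting anything else at risk.

Concentrability theory does not say when this is possible. The model-based methods of Petrik et al. (2016) and Bhardwaj et al. (2023) do no harm relative to any reference, but their bounds on improvement involve the coverage of both the competitor and the reference. Doing no harm is also achieved by returning the reference itself. The remaining question is **how much improvement can be guaranteed over an uncovered reference, and by what kind of policy**.

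Our contributions are as follows.

1. **A minimax theorem.** With unlimited data, the largest improvement that can be guaranteed equals the smallest suboptimality of the reference among the environments consistent with the data. A linear program computes it (Theorem 4.1).
2. **Memory is necessary.** One bit suffices. Mixtures of Markov policies can be unable to improve safely even when a constant improvement is available (Theorem 4.2). This applies to every earlier method in Table 1.
3. **A necessary and sufficient coverage condition.** Only the parts of two occupancy measures before a stopping time need to be covered (Theorem 4.3).
4. **A model-free algorithm.** HAC attains the benchmark up to a vanishing error and has SRPI with no additive slack (Theorems 5.1 and 5.4). To our knowledge, it is the first model-free method with such guarantees for an uncovered reference.
5. **Optimal rates.** We give matching upper and lower bounds for model classes. Improving on a reference to accuracy $\alpha$ costs a factor of order $\alpha^{-2}$ more samples than detecting that it can be improved, and this factor is necessary (Theorem 5.2, Corollary 5.3 and Theorem 6.1).

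**Table 1.** Guarantees relative to a reference policy.

| Method | Constraints | Model-free | No worse than | Bound on improvement requires |
|---|---|---|---|---|
| Cheng et al. (2022); Zhu et al. (2023) | No | Yes | behavior policy | covered competitor |
| Petrik et al. (2016) | No | No | any reference | accurate model along competitor and reference |
| Bhardwaj et al. (2023) | No | No | any reference | covered competitor and reference |
| Wei et al. (2024) | Yes | Yes | covered reference | (compares only with the reference) |
| **This paper** | **Yes** | **Yes** | **any reference** | **stopped coverage, which is necessary** |

## 2 Related Work

**Offline safe RL.** Le et al. (2019) and Hong et al. (2024) assume coverage of all policies. Wei et al. (2024) assume coverage of a given reference. Hong and Tewari (2024) and Ko et al. (2025) give primal-dual methods that need coverage of an optimal policy only. None of these protects an uncovered reference.

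**Safe policy improvement.** Petrik et al. (2016) introduced the problem of maximizing worst-case improvement over a baseline. They proved it NP-hard for stationary policies and asked which uncertainty sets make it tractable. Theorem 4.1 gives such a family, once a bit of memory is allowed. Laroche et al. (2019) copy the baseline at rarely seen pairs. Bhardwaj et al. (2023) extend worst-case improvement to general model classes. A model-free version is known when the reference is the behavior policy (Cheng et al., 2022; Jiang and Xie, 2025). In online policy identification, Narang et al. (2024) show that covering only the difference of two occupancy measures is insufficient.

**Ideas that we use.** Truncating an MDP outside a known set goes back to Kearns and Singh (2002) and appears offline in Kidambi et al. (2020). Clipped or stopped occupancies of a single policy appear in Huang et al. (2023) and van der Laan and Kallus (2026). Our linear program matches two stopped occupancies, in the spirit of apprenticeship learning (Syed et al., 2008). Switching to a backup policy is a standard safety device (Wagener et al., 2021), and history dependence is known to matter for regret criteria in uncertain MDPs (Rigter et al., 2021).

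Our actor-critic template follows Xie et al. (2021), with weighted Bellman errors as in Zanette and Wainwright (2022) and Zhu et al. (2023). Lemma 2 uses a total-variance argument (Azar et al., 2013; Wang et al., 2024).

## 3 Preliminaries

### 3.1 Constrained Markov Decision Process

A constrained Markov decision process (CMDP) $M$ has a finite but arbitrarily large state space $\mathcal S$, a finite action space $\mathcal A$, a discount factor $\gamma\in(0,1)$ and a known initial distribution $\rho$. Let $H=1/(1-\gamma)$.

Playing $z=(s,a)$ produces $(r,s')\in[0,1]^{m+1}\times\mathcal S$ from a finitely supported law $M(z)$. We write $r_j(z)$ for the mean of coordinate $j$ and $P(\cdot|z)$ for the law of $s'$. Coordinate $0$ is the reward. For $j\ge1$, a cost $c_j\in[-1,1]$ is recorded as $r_j=(1-c_j)/2$, so that larger is always better.

Policies may be randomized and history dependent. All values are normalized to $[0,1]$:
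$$J_j(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^t r_{j,t}.$$
The Bellman operator is $\mathcal T_jv=(1-\gamma)r_j+\gamma Pv$. We use $\langle\cdot,\cdot\rangle$ for the unweighted inner product, and we regard a function of $s$ also as a function of $(s,a)$.

We are given a stationary reference policy $\pi_{\rm ref}$ that can be queried at any state. Its $Q$-functions are $Q_j^{\rm ref}$. Fix $\theta_j\in\{0,1\}$ and targets $b_j\in[-1,1]$, and define the **margin**
$$G_j(\pi)=J_j(\pi)-\theta_jJ_j(\pi_{\rm ref})-b_j,\qquad G(\pi)=\min_{0\le j\le m}G_j(\pi),\qquad G^*(M)=\max_\pi G(\pi).$$
A superscript, as in $G^{M'}$, indicates evaluation in another CMDP. The margin covers three standard goals.

- If $m=0$, $\theta_0=1$ and $b_0=0$, then $G$ is the improvement over the reference. We call this the *basic case*.
- If $\theta\equiv1$ and $b=(t,0,\dots,0)$, then $G\ge0$ means a reward gain of $t$ with no loss of safety.
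- If $\theta_j=0$ and $b_j=1/2$, then $G_j\ge0$ is the usual constraint that the expected cost be nonpositive.

**Definition 3.1 (Handover policy).** A handover policy is a map $\sigma:\mathcal S\to\Delta(\mathcal A\times\{\mathrm{go},\mathrm{stop}\})$. While in control, it draws an action and a flag from $\sigma(s)$ and plays the action. If the flag is stop, then $\pi_{\rm ref}$ chooses all later actions.

Let $Q_j^\sigma(z)$ be the value of playing $z$ and keeping control. For functions $f,g$ on pairs, put
$$\sigma[f,g](s)=\sum_a\big(\sigma(a,\mathrm{stop}|s)f(s,a)+\sigma(a,\mathrm{go}|s)g(s,a)\big).$$
Then $v=\sigma[Q_j^{\rm ref},Q_j^\sigma]$ satisfies $Q_j^\sigma=\mathcal T_jv$ and $J_j(\sigma)=\langle\rho,v\rangle$.

### 3.2 Function Approximation

HAC uses a closed critic class $\mathcal F\subseteq[0,1]^{\mathcal S\times\mathcal A}$ and a weight class $\mathcal W\subseteq[-1,1]^{\mathcal S\times\mathcal A}$. Let $\Pi$ be a class containing every handover policy that the actor of Algorithm 1 can produce, for any data and targets. We write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$.

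**Assumption 3.2 (Realizability).** $Q_j^{\rm ref}\in\mathcal F$ and $Q_j^\sigma\in\mathcal F$ for all $j$ and all $\sigma\in\Pi$.

This is the usual realizability assumption, applied to handover policies. It is all we need for safety. Improvement needs more, even under full coverage (Foster et al., 2022). We use either weight realizability or the following condition.

**Assumption 3.3 (Completeness).** For all $j$, all $f,g\in\mathcal F$ and all $\sigma\in\Pi$, the functions $\mathcal T_jf(\cdot,\pi_{\rm ref})$ and $\mathcal T_j\sigma[f,g]$ lie in $\mathcal F$. Moreover, $\mathcal W\supseteq\mathcal F-\mathcal F$.

Both assumptions hold in tabular and linear MDPs, with $\mathcal F$ the $[0,1]$-valued linear functions and $\mathcal W=\mathcal F-\mathcal F$.

Let $\mathcal N=(m+1)|\mathcal F|^2|\mathcal W||\Pi|$. For an infinite class, cardinality means the size of a $1/N$-net. The metric is the supremum norm for $\mathcal F$ and $\mathcal W$, and the largest statewise $\ell_1$ distance for $\Pi$.

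### 3.3 Offline RL

The dataset $\mathcal D$ consists of $N$ independent tuples $(z,r,s')$ with $z\sim\mu$ and $(r,s')\sim M(z)$. **The distribution $\mu$ is unknown and arbitrary.** We write $\|\cdot\|_\mu$ and $\|\cdot\|_{\mathcal D}$ for the population and empirical $L_2$ norms.

For $K\subseteq\mathcal S\times\mathcal A$, a **$K$-completion** of $M$ is a CMDP with the same $\mathcal A,\gamma,\rho$ that agrees with $M$ on $K$. It may have additional states, to which $\pi_{\rm ref}$ is extended arbitrarily. Let $\mathcal C(K)$ be the set of $K$-completions.

**Definition 3.4 (Benchmark).** For $p\in[0,1]$,
$$\Delta_p=\inf\{G^*(M'):\ M'\in\mathcal C(K),\ \mu(K^c)\le p\}.$$

In this benchmark, an adversary first rewrites the environment on a set of data probability at most $p$. The policy is chosen *afterwards, with full knowledge of the rewriting*. A learner has to commit to its policy without that knowledge.

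## 4 Relative Pessimism with a Handover

Relative pessimism maximizes the worst-case margin over plausible environments. This is difficult because an unknown transition can lead back to any state, where it affects the learner and the reference differently. A handover removes this difficulty. After it, both policies have the same continuation value $Q_j^{\rm ref}$, and the margin is linear in this unknown function.

A **flow** is a pair $(x,h)$ of nonnegative functions on $\mathcal S\times\mathcal A$ such that
$$\sum_a(x+h)(s,a)=\rho(s)+\gamma\sum_zx(z)P(s|z)\qquad\text{for all }s.\tag{1}$$
Flows are exactly the discounted counts of the go and stop decisions of handover policies (Lemma 1). A **reference flow** $(\tilde x,\tilde h)$ is a flow for which $(\tilde x+\tilde h)(s,\cdot)$ is proportional to $\pi_{\rm ref}(\cdot|s)$ at every $s$.

A **certificate** $\xi=(x,h,\tilde x,\tilde h)$ consists of a flow and a reference flow. Its policy is the handover policy of $(x,h)$. For $q\in[0,1]^{\mathcal S\times\mathcal A}$, define
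$$L_j(\xi;q)=(1-\gamma)\langle x-\theta_j\tilde x,r_j\rangle+\langle h-\theta_j\tilde h,q\rangle-b_j.$$
The value of the certificate is
$$L(\xi)=\min_{j,q}L_j(\xi;q)=\min_j\Big\{(1-\gamma)\langle x-\theta_j\tilde x,r_j\rangle-\|(\theta_j\tilde h-h)_+\|_1-b_j\Big\}.\tag{2}$$
The first term compares what the two policies earn before stopping. The second charges the learner wherever it fails to match the reference's flow into the unknown. Flow that is matched costs nothing.

Let $\Xi_K$ be the polytope of certificates with $x,\tilde x$ supported on $K$ and $h,\tilde h$ supported on $K^c$. These certificates hand over at the first exit from $K$.

**Theorem 4.1 (Minimax theorem).** *For every CMDP, reference policy and set $K$,*
$$\max_\pi\ \inf_{M'\in\mathcal C(K)}G^{M'}(\pi)\;=\;\max_{\xi\in\Xi_K}L(\xi)\;=\;\min_{M'\in\mathcal C(K)}\ \max_\pi G^{M'}(\pi).$$
*The middle problem is a linear program with $O((m+1)|\mathcal S||\mathcal A|)$ variables. The policy of an optimal certificate attains the left side.*

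Taking $K=\operatorname{supp}\mu$ shows that $\Delta_0$ is exactly the margin that can be guaranteed with unlimited data.

**Can Markov policies achieve the same?** Call a policy Markov if its action distribution depends only on the current state and time. Such a policy cannot tell whether it reached a state through the known region. The next theorem shows that this can rule out all safe improvement.

**Theorem 4.2 (One bit is necessary).** *In the basic case, there are two MDPs with eight states and two actions, a reference policy, and a behavior policy that generates the same data distribution in both, with the following properties.*

1. *One handover policy has margin $\gamma^2/8$ in both MDPs, and in every completion of the support of the data.*
2. *For every $\epsilon\ge0$, a mixture of Markov policies that has margin at least $-\epsilon$ in both MDPs has margin at most $4\epsilon$ in both.*

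**What must the data cover?** Define the **stopped concentrability** of a certificate and the penalized value by
$$C(\xi)=(1-\gamma)\Big\|\frac{x+\tilde x}{\mu}\Big\|_\mu,\qquad \Lambda(\epsilon)=\max_\xi\{L(\xi)-\epsilon HC(\xi)\}.$$
Here $C(\xi)=\infty$ if $x+\tilde x$ puts mass outside $\operatorname{supp}\mu$. No coverage is required of $h$, of $\tilde h$, or of anything that happens afterwards.

**Theorem 4.3 (Stopped coverage is necessary and sufficient).** *For all $p\in(0,1]$ and $\epsilon>0$,*
$$\Lambda(\sqrt p)\ \le\ \Delta_p\ \le\ \Lambda(\epsilon)+\frac{2H\epsilon}{\sqrt p}.$$
*In particular, for every $\alpha\in(0,1]$ there is a certificate with $L(\xi)\ge\Delta_p-\alpha$ and $C(\xi)\le10/(\alpha\sqrt p)$.*

The classical setting is the case $h=\tilde h=0$. There, $L(\xi)=G(\pi)$ for a stationary competitor $\pi$, and $C(\xi)$ is at most the sum of the $\ell_2$ concentrabilities of $\pi$ and $\pi_{\rm ref}$.

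## 5 Theoretical Analysis of HAC

### 5.1 Main Algorithm

In a large state space, the learner cannot identify which pairs are covered. HAC therefore treats the handover as an action and learns when to take it. For each objective it trains two critics jointly: $f$ for the reference and $g$ for keeping control. The same $f$ evaluates both the reference and the learner's continuation, so their shared uncertainty cancels.

For a radius $\zeta>0$, define the weighted Bellman error
$$\mathcal E_j(g,v)=\sup_{w\in\mathcal W}\Big\{\big|\mathbb E_{\mathcal D}\big[w(z)\big((1-\gamma)r_j+\gamma v(s')-g(z)\big)\big]\big|-\zeta\|w\|_{\mathcal D}\Big\}$$
and the confidence set
$$\mathcal B_j(\sigma)=\big\{(f,g)\in\mathcal F^2:\ \mathcal E_j(f,f(\cdot,\pi_{\rm ref}))\le\zeta^2,\ \ \mathcal E_j(g,\sigma[f,g])\le\zeta^2\big\}.$$

**Algorithm 1: Handover Actor-Critic (HAC)**

Start with $\sigma_1$ uniform on $\mathcal A\times\{\mathrm{go},\mathrm{stop}\}$ and $\lambda_1$ uniform on $\{0,\dots,m\}$. Set $\eta=\sqrt{8\log(2|\mathcal A|)/T}$ and $\eta'=\sqrt{\log(m+1)/(2T)}$. For $k=1,\dots,T$:

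1. **Critics.** For each $j$, choose $(f_{kj},g_{kj})\in\mathcal B_j(\sigma_k)$ to minimize
$$\langle\rho,\ \sigma_k[f,g]-\theta_jf(\cdot,\pi_{\rm ref})\rangle-b_j.$$
Let $\ell_{kj}$ be the minimum.
2. **Actor.** At each state, with one normalization over actions and flags, set
$$\sigma_{k+1}(a,\mathrm{go}|s)\propto\sigma_k(a,\mathrm{go}|s)\,e^{\eta\sum_j\lambda_{kj}g_{kj}(s,a)},$$
$$\sigma_{k+1}(a,\mathrm{stop}|s)\propto\sigma_k(a,\mathrm{stop}|s)\,e^{\eta\sum_j\lambda_{kj}f_{kj}(s,a)}.$$
3. **Dual variable.** Set $\lambda_{k+1,j}\propto\lambda_{kj}e^{-\eta'\ell_{kj}}$.

**Output:** the mixture $\bar\sigma=\mathrm{Unif}(\sigma_1,\dots,\sigma_T)$ and the certified margin $\hat G=\min_j\frac1T\sum_k\ell_{kj}$.

HAC calls the critic oracle $(m+1)T$ times. Each call is a convex program when $\mathcal F$ is convex. The actor is stored through the critics and evaluated only where it is needed.

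### 5.2 Theoretical Guarantees

For a sufficiently large universal constant $c$, let
$$\zeta_0=c\sqrt{\frac{\log(2\mathcal N/\delta)}N},\qquad \epsilon_{\rm opt}=H\sqrt{\frac{\log(2|\mathcal A|)}{2T}}+4\sqrt{\frac{\log(m+1)}{2T}}.$$

**Theorem 5.1 (Main Theorem).** *Suppose that Assumption 3.2 holds. With probability at least $1-\delta$, the following statements hold for all $\theta$, all $b$ and all $\zeta\ge\zeta_0$.*

*(i) The certified margin is valid: $G(\bar\sigma)\ge\hat G$.*

*(ii) If a certificate $\xi$ has both weights $(1-\gamma)x/\mu$ and $(1-\gamma)\tilde x/\mu$ in $\{\beta w:w\in\mathcal W,\ 0\le\beta\le B\}$, then*
$$\hat G\ge L(\xi)-4H\zeta\,C(\xi)-8HB\zeta^2-\epsilon_{\rm opt}.$$

*(iii) If Assumption 3.3 holds, then simultaneously for all $p\in(0,1]$,*
$$\hat G\ \ge\ \Lambda(8\zeta)-\epsilon_{\rm opt}\ \ge\ \Delta_p-\frac{16H\zeta}{\sqrt p}-\epsilon_{\rm opt}.$$

The algorithm knows neither $p$ nor $\xi$. Part (ii) needs no completeness. If $\mathcal W$ realizes the two weights of a maximizer of $\Lambda(4\zeta)$, Theorem 4.3 turns it into
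$$\hat G\ge\Delta_p-8H\zeta/\sqrt p-8HB\zeta^2-\epsilon_{\rm opt}.$$

**Remark (Sample complexity).** Take $\mathcal W=\mathcal F-\mathcal F$ and $T=\tilde O(H^2/\alpha^2)$. If $\mathcal F$ is convex and has dimension $d$, the actor's logits lie in a bounded set of dimension $O(d)$, so $\log\mathcal N=\tilde O(d)$. Then $N=\tilde O(dH^2/(p\alpha^2))$ samples give margin $\Delta_p-\alpha$. For finite $\mathcal F$, we have $\log\mathcal N=\tilde O((m+1)T\log|\mathcal F|)$, and $N=\tilde O((m+1)H^4\log|\mathcal F|/(p\alpha^4))$ samples suffice.

**Remark (Maximizing reward).** Let $t^*$ be the largest reward gain that is available without loss of safety in each of the completions in Definition 3.4. Let $\alpha$ bound the error in (iii). Run HAC with $\theta\equiv1$ and $b=(t,0,\dots,0)$ for $t=0,\alpha,2\alpha,\dots$ in $[0,1]$, and keep the largest $t$ with $\hat G\ge-\alpha$. The resulting policy gains at least $t^*-2\alpha$ in reward and loses at most $\alpha$ in each safety coordinate. No Slater condition is needed.

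With a model class, we obtain the optimal rate. Let $\mathcal M$ be a finite class of CMDPs with common $\mathcal S,\mathcal A,\gamma,\rho$, and let $\iota=\log(2|\mathcal M|/\delta)$. Let $\mathcal V$ contain the models whose log-likelihood is within $\iota$ of the maximum. Choose a mixture $\bar\sigma$ of handover policies that maximizes $\hat G=\min_{M'\in\mathcal V}G^{M'}(\bar\sigma)$. This is the objective of Bhardwaj et al. (2023), with constraints and a larger policy class.

**Theorem 5.2 (Optimal rate).** *If $M\in\mathcal M$, then with probability at least $1-\delta$, for all $p\in(0,1]$,*
$$G(\bar\sigma)\ \ge\ \hat G\ \ge\ \Delta_p-21\sqrt{\frac{H\log(2|\mathcal M|/\delta)}{pN}}.$$

Say that **margin $t$ is detectable from $n$ samples** if, for every CMDP $M'$ with $G^*(M')<t$, the laws of $n$ samples under $M$ and $M'$ have total variation distance greater than $1/2$. Here $M'$ ranges over $\mathcal C(\emptyset)$. This is a weak requirement, since each test may know both $M$ and $M'$ and need not produce a policy.

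**Corollary 5.3 (From detection to improvement).** *If margin $t$ is detectable from $n$ samples, then $\Delta_{1/(2n)}\ge t$. Hence the method of Theorem 5.2 attains margin $t-\alpha$ with*
$$N=O\big(nH\log(2|\mathcal M|/\delta)/\alpha^2\big)$$
*samples. In a linear MDP of dimension $d$, HAC does so with $\tilde O(ndH^2/\alpha^2)$ samples.*

### 5.3 Safe Robust Policy Improvement

Let $\theta\equiv1$. Deploy $\hat\pi=\bar\sigma$ if $\frac1T\sum_k\ell_{kj}+b_j\ge0$ for every $j$, and deploy $\hat\pi=\pi_{\rm ref}$ otherwise.

**Theorem 5.4 (SRPI for any reference).** *Under Assumption 3.2 alone, with probability at least $1-\delta$, for every $b$ and every $\zeta\ge\zeta_0$,*
$$J_j(\hat\pi)\ge J_j(\pi_{\rm ref})\qquad\text{for all }j=0,\dots,m.$$
*Suppose also that Assumption 3.3 holds, that $\Delta_p\ge0$, and that $\min_jb_j\ge\alpha:=16H\zeta/\sqrt p+\epsilon_{\rm opt}$. Then, on the same event, $J_j(\hat\pi)\ge J_j(\pi_{\rm ref})+b_j-\alpha$ for all $j$.*

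## 6 Lower Bounds

The next theorem shows that the benchmark, the rate in Theorem 5.2 and the factor $\alpha^{-2}$ in Corollary 5.3 cannot be improved. It applies to algorithms that output arbitrary history-dependent policies.

**Theorem 6.1.**

*(a) For every $M$, $\mu$ and $p$, there is a CMDP $M'$ with the following property. If an algorithm outputs $(\hat\pi,\hat G)$ such that $G^{M'}(\hat\pi)\ge\hat G$ with probability at least $1-\delta$ under $M'$, then*
$$\Pr\nolimits_M(\hat G>\Delta_p)\le\delta+Np.$$

*(b) Let $\gamma\ge1/2$, $d\ge1$, $0<p\le1/16$ and $N\ge dH/p$. In the basic case, there are a reference, a distribution $\mu$ and a class of $2^d$ models such that every algorithm, in some model, has*
$$G(\hat\pi)\le\Delta_p-\frac1{768}\sqrt{\frac{Hd}{pN}}$$
*with probability at least $1/4$.*

*(c) Let $\gamma=1/2$, $0<\kappa\le1/4$ and $0<\tau\le\kappa^2$. In the basic case, there are a reference, a distribution $\mu$ and four models, in each of which margin $\kappa/40$ is detectable from $\lceil2400/\tau\rceil$ samples. Yet obtaining any positive margin with probability $7/8$ in each model requires $N\ge1/(32\tau\kappa^2)$.*

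## 7 Conclusion

The improvement that offline data can guarantee equals the suboptimality of the reference in the least favorable environment consistent with the data. Attaining it requires a policy that remembers whether it has handed over control, and such a policy can be learned without a model and without a coverage assumption.

Two limitations remain. The benchmark gives no credit for extrapolation by the function class outside the data. The model-free bound has $H$ in place of the $\sqrt H$ of Theorem 5.2, and it includes the complexity of the actor class.

# Supplementary Material

## A Auxiliary Lemmas

The flow of a handover policy is defined as follows: $x(z)$ is the expected discounted number of times it is in control and chooses $(z,\mathrm{go})$, and $h(z)$ is the same count for $(z,\mathrm{stop})$.

Conversely, the policy of a flow chooses $(a,\mathrm{go})$ and $(a,\mathrm{stop})$ in proportion to $x(s,a)$ and $h(s,a)$. At states with no flow, including any additional states, it plays $\pi_{\rm ref}$ and stops. With this convention, the policy of a reference flow acts as $\pi_{\rm ref}$ in every CMDP.

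**Lemma 1 (Flows).** *The flow of a handover policy satisfies (1), and every flow is the flow of its policy. Every flow satisfies $(1-\gamma)\|x\|_1+\|h\|_1=1$, so $\|x+h\|_1\le H$. For all functions $f,g,v$,*
$$\langle\rho,v\rangle=(1-\gamma)\langle x,r_j\rangle+\langle h,f\rangle-\langle x,\mathcal T_jv-g\rangle+\big[\langle x,v-g\rangle+\langle h,v-f\rangle\big].\tag{3}$$
*The bracket vanishes if $v=\sigma[f,g]$, where $\sigma$ is the policy of the flow. In particular, it vanishes for a reference flow when $g=f$ and $v=f(\cdot,\pi_{\rm ref})$.*

*Proof.* Conditioning on the previous step gives (1). Conversely, take a flow with policy $\sigma$. The vector $y(s)=\sum_a(x+h)(s,a)$ solves $y=\rho+\gamma P_\sigma^\top y$, where $P_\sigma(s,s')=\sum_a\sigma(a,\mathrm{go}|s)P(s'|s,a)$. Since $P_\sigma$ is substochastic, the solution is unique. Hence $(x,h)$ is the flow of $\sigma$.

Multiplying (1) by $v(s)$ and summing gives
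$$\langle\rho,v\rangle=\langle x+h,v\rangle-\gamma\langle x,Pv\rangle.\tag{4}$$
Taking $v\equiv1$ gives the mass identity. Expanding the right side of (3) gives the right side of (4). Finally, the contribution of state $s$ to the bracket is $y(s)\big(v(s)-\sigma[f,g](s)\big)$. ∎

For two laws $u,u'$, let $D^2(u,u')=\sum(\sqrt u-\sqrt{u'})^2$. Their total variation distance is at most $D(u,u')$. Write $D_{M'}(z)=D(M(z),M'(z))$.

**Lemma 2 (Change of model).** *Let $\xi$ be a certificate in $M$ with policy $\sigma$, and let $M'\in\mathcal C(K)$, where $K$ may be empty. For every $j$,*
$$G_j^{M'}(\sigma)\ge L(\xi)-\sum_{z\notin K}(x+\tilde x)(z),\tag{5}$$
$$G_j^{M'}(\sigma)\ge L(\xi)-6\sqrt{\langle x,D_{M'}^2\rangle}-6\sqrt{\langle\tilde x,D_{M'}^2\rangle}.\tag{6}$$

*Proof.* Let $f$ and $g$ be $Q_j^{\rm ref}$ and $Q_j^\sigma$ computed in $M'$. Put $v=\sigma[f,g]$ and $Y=(1-\gamma)r_j+\gamma v(s')\in[0,1]$. The residual in $M$ is
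$$e(z)=(\mathcal T_jv-g)(z)=\mathbb E_{M(z)}Y-\mathbb E_{M'(z)}Y.$$
By (3),
$$J_j^{M'}(\sigma)=(1-\gamma)\langle x,r_j\rangle+\langle h,f\rangle-\langle x,e\rangle.\tag{7}$$
The same formula holds for the reference flow, with the same $f$ and a residual $\tilde e$. Therefore
$$G_j^{M'}(\sigma)=L_j(\xi;f)-\langle x,e\rangle+\theta_j\langle\tilde x,\tilde e\rangle.$$
We have $L_j(\xi;f)\ge L(\xi)$. Both residuals vanish on $K$ and lie in $[-1,1]$, which proves (5).

For (6), it suffices to prove $|\langle x,e\rangle|\le6\sqrt E$ with $E=\langle x,D_{M'}^2\rangle$, since the same argument applies to the reference flow. Write
$$u'-u=2\sqrt u(\sqrt{u'}-\sqrt u)+(\sqrt{u'}-\sqrt u)^2.$$
Summing against $Y-\mathbb E_uY$ and using the Cauchy–Schwarz inequality gives
$$|e(z)|\le2D_{M'}(z)\sqrt{\operatorname{Var}_{M(z)}Y}+D_{M'}^2(z).\tag{8}$$
By convexity, $Y^2\le(1-\gamma)+\gamma v(s')^2$. Also, $(\mathbb E_{M(z)}Y)^2=(g+e)^2\ge g^2-2|e|$. Identity (4) applied to $v^2$, together with Jensen's inequality, gives
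$$\gamma\langle x,Pv^2\rangle\le\langle x+h,v^2\rangle\le\langle x,g^2\rangle+\langle h,f^2\rangle.$$
With $R=\langle x,|e|\rangle$, these three facts imply
$$\sum_zx(z)\operatorname{Var}_{M(z)}Y\le(1-\gamma)\|x\|_1+\|h\|_1+2R=1+2R.$$
Summing (8) against $x$ now yields
$$R\le2\sqrt{E(1+2R)}+E\le2\sqrt E+R/2+5E,$$
so $R\le4\sqrt E+10E$. This is at most $6\sqrt E$ when $\sqrt E\le1/6$. Otherwise, (7) expresses $\langle x,e\rangle$ as a difference of two numbers in $[0,1]$, so $|\langle x,e\rangle|\le1\le6\sqrt E$. ∎

**Lemma 3 (Confidence sets).** *Under Assumption 3.2, with probability at least $1-\delta$, the following hold for all $j$, all $\sigma\in\Pi$ and all $\zeta\ge\zeta_0$.*

*(a) $(Q_j^{\rm ref},Q_j^\sigma)\in\mathcal B_j(\sigma)$.*

*(b) Let $(f,g)\in\mathcal B_j(\sigma)$, and let $e$ be either $\mathcal T_j\sigma[f,g]-g$ or $\mathcal T_jf(\cdot,\pi_{\rm ref})-f$. Then*
$$|\mathbb E_\mu[we]|\le2\zeta\|w\|_\mu+4\zeta^2\qquad\text{for all }w\in\mathcal W.$$

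*(c) Under Assumption 3.3, these residuals satisfy $\|e\|_\mu\le4\zeta$.*

*Proof.* Let $U=(1-\gamma)r_j+\gamma v(s')-g(z)$ range over the sample residuals of both types, so that $|U|\le1$. The variables $wU$ and $w^2$ are bounded by $1$ and have variance at most $\|w\|_\mu^2$. Apply Bernstein's inequality and a union bound over the nets. With probability at least $1-\delta$, each of their empirical means is within $a\|w\|_\mu+a^2$ of its expectation, where $a=\sqrt{2\log(6\mathcal N/\delta)/N}$.

The bound for $w^2$ implies $\big|\|w\|_{\mathcal D}-\|w\|_\mu\big|\le2a$. Passing from the nets to the full classes changes all means and norms by $O(1/N)$. For $c$ large enough, we obtain
$$|\mathbb E_{\mathcal D}[wU]-\mathbb E[wU]|\le\zeta_0(\|w\|_{\mathcal D}+\zeta_0),\qquad\|w\|_{\mathcal D}\le\|w\|_\mu+\zeta_0.$$
The true value functions have $\mathbb E[wU]=0$, which gives (a). A member of the confidence set has $|\mathbb E_\mu[we]|\le2\zeta(\|w\|_{\mathcal D}+\zeta)$, which gives (b). Under Assumption 3.3 we may take $w=e$ in (b). Then $\|e\|_\mu^2\le2\zeta\|e\|_\mu+4\zeta^2$, which gives (c). ∎

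**Lemma 4 (Likelihood version space).** *With probability at least $1-\delta$, we have $M\in\mathcal V$ and $\mathbb E_\mu D_{M'}^2\le3\iota/N$ for all $M'\in\mathcal V$.*

*Proof.* This is the standard argument. Let $R_{M'}$ be the likelihood ratio of $M'$ to $M$ on $\mathcal D$. Then
$$\mathbb ER_{M'}\le1,\qquad \mathbb E\sqrt{R_{M'}}=\big(1-\tfrac12\mathbb E_\mu D_{M'}^2\big)^N.$$
By Markov's inequality and a union bound, with probability at least $1-\delta$, every $M'\in\mathcal M$ satisfies
$$\log R_{M'}\le\iota\qquad\text{and}\qquad\log R_{M'}\le2\iota-N\mathbb E_\mu D_{M'}^2.$$
The first bound gives $M\in\mathcal V$. Every $M'\in\mathcal V$ has $\log R_{M'}\ge-\iota$, so the second gives the remaining claim. ∎

## B Missing Proofs

### B.1 Proof of Theorem 4.1

Let $L^*=\max_{\xi\in\Xi_K}L(\xi)$. By (5), the policy of an optimal certificate has margin at least $L^*$ in every $K$-completion. Hence the left side is at least $L^*$. The left side is at most the right side by weak duality. It remains to construct a completion with $G^*\le L^*$.

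Consider the bilinear game between $\xi\in\Xi_K$ and distributions $\nu$ over the finite set of pairs $(j,q)$ with $q\in\{0,1\}^{\mathcal S\times\mathcal A}$. By von Neumann's minimax theorem, some $\nu$ satisfies $\mathbb E_\nu L_j(\xi;q)\le L^*$ for all $\xi\in\Xi_K$. Put $\lambda_j=\nu(j)$ and $q_j=\mathbb E_\nu[q\mid j]$, with $q_j=0$ if $\lambda_j=0$. Since $L_j$ is affine in $q$,
$$\sum_j\lambda_jL_j(\xi;q_j)\le L^*\qquad\text{for all }\xi\in\Xi_K.$$

Define $M'$ to agree with $M$ on $K$. Playing $z\notin K$ pays the vector $(q_j(z))_j$ and moves to a new absorbing state, which pays the same vector under every action.

Take any policy $\pi$, and let $z_t$ be the pair it plays at time $t$ in $M'$. Define
$$y(z)=\sum_t\gamma^t\Pr(z_t=z,\ z_0,\dots,z_{t-1}\in K),\qquad x=y\mathbf 1_K,\qquad h=y\mathbf 1_{K^c}.$$
Conditioning on the previous step shows that $(x,h)$ satisfies (1). Define $(\tilde x,\tilde h)$ in the same way from $\pi_{\rm ref}$. This gives a certificate $\xi\in\Xi_K$.

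The normalized return from the first exit at $z$ onward is exactly $q_j(z)$. Hence $G_j^{M'}(\pi)=L_j(\xi;q_j)$ for every $j$, and
$$G^{M'}(\pi)\le\sum_j\lambda_jL_j(\xi;q_j)\le L^*.$$

Finally, (2) becomes a linear program after introducing one variable for each positive part and one for the minimum over $j$. ∎

### B.2 Proof of Theorem 4.2

We use the following **swap gadget** with parameter $\kappa$. The actions are $0$ and $1$, and the reference always plays $0$.

- The states $\top$ and $\bot$ are absorbing and pay $1$ and $0$, respectively.
- At $y_i$, for $i\in\{1,2\}$, action $0$ leads to $o_i$ with probability $1-\kappa$ and to $\bot$ otherwise. Action $1$ leads to $o_{3-i}$ with probability $1-\kappa$ and to $\top$ otherwise.
- At $o_i$, action $0$ pays $q_i$ and stays. Action $1$ leads to $\bot$.

All other rewards are zero. The advantage of action $1$ at $y_i$ over the reference is
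$$\gamma\big(\kappa+(1-\kappa)(q_{3-i}-q_i)\big).\tag{9}$$

Take $\kappa=1/4$ and add two equally likely initial states $s_0,s_1$. At both, action $1$ leads to $\bot$. At $s_0$, action $0$ leads to $y_1$ or $y_2$ with equal probability. In the MDP $M_i$, action $0$ at $s_1$ leads to $y_i$, and $q_i=1$, $q_{3-i}=0$.

The behavior policy plays $1$ at $s_1,o_1,o_2$ and is uniform elsewhere. It visits every pair except $(s_1,0)$, $(o_1,0)$ and $(o_2,0)$. These are the only pairs where $M_1$ and $M_2$ differ, so the data distributions coincide.

Consider the handover policy that chooses $(0,\mathrm{stop})$ at $s_1$, $(0,\mathrm{go})$ at $s_0$, and $(1,\mathrm{stop})$ at $y_1$ and $y_2$. In any completion, (9) holds with $q_i$ equal to the reference's value at $o_i$. The terms involving $q$ cancel between $y_1$ and $y_2$. The margin is therefore $\gamma^2\kappa/2=\gamma^2/8$.

Now take a Markov policy, and let $\beta_i$ be its probability of playing $1$ at $y_i$ at time $1$. Replacing action $1$ by action $0$ at $s_0,s_1,o_1,o_2$ cannot decrease its return. After this replacement it reaches $y_1$ in $M_1$ with probability $3/4$ and $y_2$ with probability $1/4$. By (9) and symmetry,
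$$G^{M_1}\le\gamma^2\big(-\tfrac38\beta_1+\tfrac14\beta_2\big),\qquad G^{M_2}\le\gamma^2\big(\tfrac14\beta_1-\tfrac38\beta_2\big).$$
These bounds are linear in $\beta$, so they hold for mixtures with the averaged $\beta$. If both margins are at least $-\epsilon$, adding the bounds gives $\gamma^2(\beta_1+\beta_2)\le16\epsilon$. Each margin is then at most $4\epsilon$. ∎

### B.3 Proof of Theorem 4.3

Let $\mu(K^c)\le p$, let $M'\in\mathcal C(K)$, and let $\xi$ be a certificate with $C(\xi)<\infty$. By the Cauchy–Schwarz inequality,
$$\sum_{z\notin K}(x+\tilde x)(z)\le HC(\xi)\sqrt p.$$
Inequality (5) gives $G^*(M')\ge L(\xi)-HC(\xi)\sqrt p$, which proves the lower bound.

For the upper bound, let $\Xi$ be the nonempty polytope of certificates with $x,\tilde x$ supported on $\operatorname{supp}\mu$. For $\xi\in\Xi$,
$$\epsilon HC(\xi)=\max\big\{\langle x+\tilde x,\psi\rangle:\ \psi:\operatorname{supp}\mu\to[0,\infty),\ \|\psi\|_\mu\le\epsilon\big\}.$$
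Both sets are compact and convex, and $L$ is concave and continuous. The minimax theorem therefore gives a single feasible $\psi$ such that
$$\Lambda(\epsilon)=\max_{\xi\in\Xi}\{L(\xi)-\langle x+\tilde x,\psi\rangle\}.$$

Let $K=\{z\in\operatorname{supp}\mu:\psi(z)\le\epsilon/\sqrt p\}$. Markov's inequality gives $\mu(K^c)\le p$. By Theorem 4.1, some $\xi\in\Xi_K\subseteq\Xi$ has $L(\xi)\ge\Delta_p$. For this certificate, Lemma 1 gives $\langle x+\tilde x,\psi\rangle\le2H\epsilon/\sqrt p$. This proves the upper bound.

Finally, take $\epsilon=\alpha\sqrt p/(2H)$. A maximizer of $\Lambda(\epsilon)$ satisfies
$$L(\xi)\ge\Delta_p-\alpha+\tfrac12\alpha\sqrt p\,C(\xi).$$
Since $L(\xi)\le G^*(M)\le2$ and $\Delta_p\ge-2$, it follows that $C(\xi)\le10/(\alpha\sqrt p)$. ∎

### B.4 Proofs of Theorems 5.1 and 5.4

Work on the event of Lemma 3, which does not depend on $\theta$ or $b$. The true pair of value functions is feasible in every critic step, so $\ell_{kj}\le G_j(\sigma_k)$. Averaging gives
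$$\frac1T\sum_k\ell_{kj}\le G_j(\bar\sigma)\qquad\text{for every }j.\tag{10}$$
This proves (i).

We use the following regret bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For $n$ experts and any sequence of payoffs in an interval of length $R$, exponential weights with step size $\sqrt{8\log n/T}/R$ has average regret at most $R\sqrt{\log n/(2T)}$.

Let $\operatorname{Av}$ denote the average over $(k,j)$ with weights $\lambda_{kj}/T$. Since $\ell_{kj}\in[-2,2]$, the dual update gives
$$\hat G\ge\operatorname{Av}\ell_{kj}-4\sqrt{\log(m+1)/(2T)}.\tag{11}$$

Put $v_{kj}=\sigma_k[f_{kj},g_{kj}]$. At state $s$, the actor runs exponential weights over $2|\mathcal A|$ experts with payoffs in $[0,1]$. Its own payoff in round $k$ is $\sum_j\lambda_{kj}v_{kj}(s)$. Hence, at every pair $(s,a)$,
$$\min\big\{\operatorname{Av}(v_{kj}-g_{kj}),\ \operatorname{Av}(v_{kj}-f_{kj})\big\}\ge-\sqrt{\log(2|\mathcal A|)/(2T)}.\tag{12}$$

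Fix a certificate $\xi$, and define the residuals
$$e_{kj}=\mathcal T_jv_{kj}-g_{kj},\qquad\tilde e_{kj}=\mathcal T_jf_{kj}(\cdot,\pi_{\rm ref})-f_{kj}.$$
Applying (3) to both flows of $\xi$ gives
$$\ell_{kj}=L_j(\xi;f_{kj})-\langle x,e_{kj}\rangle+\theta_j\langle\tilde x,\tilde e_{kj}\rangle+\langle x,v_{kj}-g_{kj}\rangle+\langle h,v_{kj}-f_{kj}\rangle.$$
Because $f_{kj}$ takes values in $[0,1]$, we have $L_j(\xi;f_{kj})\ge L(\xi)$, however inaccurate $f_{kj}$ is. Average this identity and use (11), (12) and $\|x+h\|_1\le H$. We obtain
$$\hat G\ge L(\xi)-\max_{k,j}\big(|\langle x,e_{kj}\rangle|+|\langle\tilde x,\tilde e_{kj}\rangle|\big)-\epsilon_{\rm opt}.\tag{13}$$

For (ii), write $(1-\gamma)x/\mu=\beta w$. Since $\|\beta w\|_\mu\le C(\xi)$, Lemma 3(b) gives
$$|\langle x,e_{kj}\rangle|=H\beta\,|\mathbb E_\mu[we_{kj}]|\le2H\zeta C(\xi)+4HB\zeta^2.$$
The same bound holds for $\tilde x$. Substituting into (13) proves (ii).

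For (iii), Lemma 3(c) and the Cauchy–Schwarz inequality bound each inner product in (13) by $4H\zeta C(\xi)$. Maximizing over $\xi$ gives $\hat G\ge\Lambda(8\zeta)-\epsilon_{\rm opt}$. Theorem 4.3 completes the proof of Theorem 5.1.

For Theorem 5.4, inequality (10) reads
$$J_j(\bar\sigma)-J_j(\pi_{\rm ref})\ge\frac1T\sum_k\ell_{kj}+b_j.$$
Thus $\bar\sigma$ is deployed only if it is no worse than the reference in every coordinate. Under the additional hypotheses, (iii) gives $\hat G\ge-\alpha$. The right side is then at least $b_j-\alpha\ge0$ for every $j$, so $\bar\sigma$ is deployed and has the stated gains. ∎

### B.5 Proofs of Theorem 5.2 and Corollary 5.3

Work on the event of Lemma 4, and put $\epsilon^2=3\iota/N$. Since $M\in\mathcal V$, we have $G(\bar\sigma)\ge\hat G$.

As $\sigma$ ranges over handover policies, the vectors $(G_j^{M'}(\sigma))_{M'\in\mathcal V,\,j}$ form a compact set. Mixtures give its convex hull. By the minimax theorem, some distribution $\nu$ on $\mathcal V\times\{0,\dots,m\}$ satisfies
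$$\hat G=\max_\sigma\mathbb E_\nu G_j^{M'}(\sigma).$$

Let $K=\{z:\mathbb E_\nu D_{M'}^2(z)\le\epsilon^2/p\}$. Markov's inequality gives $\mu(K^c)\le p$. By Theorem 4.1, some $\xi\in\Xi_K$ has $L(\xi)\ge\Delta_p$. Its components $x$ and $\tilde x$ are supported on $K$, and each has mass at most $H$. Apply (6) to its policy, average over $\nu$, and use Jensen's inequality:
$$\hat G\ge\Delta_p-12\sqrt{H\epsilon^2/p}\ge\Delta_p-21\sqrt{H\iota/(pN)}.$$

For the corollary, let $M'\in\mathcal C(K)$ with $\mu(K^c)\le1/(2n)$. Datasets of size $n$ from $M$ and $M'$ can be coupled to agree unless some sampled pair lies in $K^c$. Their total variation distance is therefore at most $1/2$, and detectability forces $G^*(M')\ge t$. The sample bounds follow by taking $p=1/(2n)$. ∎

### B.6 Proof of Theorem 6.1

**Part (a).** There are finitely many sets $K$, so Theorem 4.1 shows that some completion $M'$ attains $\Delta_p$. Under $M'$, a valid $\hat G$ is at most $G^*(M')=\Delta_p$. By the coupling in B.5, the laws of $\mathcal D$ under $M$ and $M'$ are within $Np$ in total variation. The claim follows.

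**Part (b).** The states are $1,\dots,d$, on which $\rho$ is uniform, together with the absorbing states $\top,\bot$ that pay $1$ and $0$. The actions are $\pm1$, and the reference is uniform. Let $\epsilon=\frac1{64}\sqrt{dH/(pN)}\le\frac1{64}$.

In the model indexed by $\omega\in\{\pm1\}^d$, the pair $(i,a)$ pays zero. It stays at $i$ with probability $\gamma$, moves to $\top$ with probability $(1-\gamma)(\frac12+\epsilon a\omega_i)$, and otherwise moves to $\bot$. Set $\mu(i,a)=4p/d$. Spread the remaining mass equally over the four absorbing pairs, so that each has mass at least $1/8>p$.

Before absorption, the history carries no information about $\omega$. Summing over the absorption time shows that every policy has margin
$$G=\chi\epsilon X,\qquad X=\frac1d\sum_i\omega_iu_i,\qquad\chi=\frac\gamma{1+\gamma}\ge\frac13.$$
Here $u_i\in[-1,1]$ is a weighted average of the policy's mean actions at $i$, and it does not depend on $\omega$.

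A set of $\mu$-mass at most $p$ contains no absorbing pair and touches at most $d/4$ initial states. Consider the policy that plays $\omega_i$ if it starts at an untouched state $i$, and follows the reference otherwise. It shows that $\Delta_p\ge\frac34\chi\epsilon$.

For $\epsilon\le1/4$, we have
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\epsilon)\,\|\,\mathrm{Ber}(\tfrac12-\epsilon)\big)\le16\epsilon^2.\tag{14}$$
Two models that differ in one coordinate therefore have data laws with divergence at most $N(8p/d)(1-\gamma)16\epsilon^2=1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

For uniform $\omega$ and the policy output by any algorithm, this gives $\mathbb E[\omega_iu_i]\le1/8$ for each $i$, and hence $\mathbb EX\le1/8$. Markov's inequality applied to $1+X$ gives $\Pr(X\ge1/2)\le3/4$. So for some $\omega$, with probability at least $1/4$,
$$G(\hat\pi)\le\Delta_p-\chi\epsilon/4\le\Delta_p-\epsilon/12.$$

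**Part (c).** Use the swap gadget of B.2 with a single initial state $s_0$. There, action $1$ leads to $\bot$. Action $0$ leads to $y_1$ with probability $p_1=\frac12+\omega\kappa$ and to $y_2$ with probability $p_2=1-p_1$. The four models are given by $\omega\in\{\pm1\}$ and $(q_1,q_2)\in\{(1,0),(0,1)\}$.

Set $\mu(s_0,0)=\tau$. Spread the remaining mass equally over the six pairs $(y_i,a)$, $(\top,0)$ and $(\bot,0)$, so that each has mass at least $1/12$.

*Detection.* Let $M$ be one of the four models, and suppose that $\mathbb E_\mu D_{M'}^2\le\tau/1200$. Then $M$ and $M'$ differ in total variation by at most $1/20$ at $(s_0,0)$, and by at most $\kappa/10$ at each of the six other pairs.

Let $V$ be the reference's state value in $M'$. The Bellman equations at $\top$ and $\bot$ give $V(\top)\ge1-\kappa/5$ and $V(\bot)\le\kappa/5$. In the sum of the advantages of action $1$ at $y_1$ and $y_2$, the values at $o_1$ and $o_2$ cancel up to the four total variation errors. The sum is therefore at least
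$$\kappa\big(V(\top)-V(\bot)\big)-4\kappa/10\ge\kappa/2.$$
One of the two states has advantage at least $\kappa/4$, and the reference reaches it at time $1$ with probability at least $1/5$. Deviating only there and then gains at least $\kappa/40$.

Consequently, $G^*(M')<\kappa/40$ implies $\mathbb E_\mu D_{M'}^2>\tau/1200$. For $n\ge2400/\tau$, the Hellinger affinity of the two $n$-sample laws is at most $(1-\tau/2400)^n\le e^{-1}$. Their total variation distance is at least $1-e^{-1}>1/2$.

*Improvement.* Let $\beta_i$ be the probability that a policy plays $1$ after the history $(s_0,0,y_i)$. As in B.2, its margin is at most
$$\gamma^2\sum_ip_i\beta_i\big(\kappa+(1-\kappa)(q_{3-i}-q_i)\big).$$
If the margin is positive for both choices of $q$, then
$$(1-\kappa)\,|p_1\beta_1-p_2\beta_2|<\kappa\,(p_1\beta_1+p_2\beta_2).\tag{15}$$
Suppose that $\omega=1$ and $\beta_1\ge\beta_2$. Then
$$p_1\beta_1-p_2\beta_2-2\kappa(p_1\beta_1+p_2\beta_2)=2p_1p_2(\beta_1-\beta_2)\ge0,$$
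which contradicts (15) because $2(1-\kappa)>1$. By symmetry, (15) forces $\operatorname{sign}(\beta_2-\beta_1)=\omega$.

The law of the data does not depend on $q$. An algorithm that succeeds with probability $7/8$ in each model therefore satisfies (15), and so identifies $\omega$, with probability at least $3/4$. The two data laws must then be at least $1/2$ apart in total variation. Pinsker's inequality and (14) give $16N\tau\kappa^2\ge1/2$. ∎
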